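# The Tied Mixture Transition Distribution: Convexity Gap 2 and, under Randomized ETH, Approximation Threshold 3/2 for Multivariate Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tank, Li, Fox and Shojaie showed that maximum likelihood in the mixture transition distribution (MTD) model is a convex problem when every predictor series has its own transition matrix. We determine how far this extends when the predictors share one matrix, as in Raftery's original specification. We consider worst-case multivariate data with an unrestricted number of categories. Let $H$ be the smallest negative log-likelihood per observation of such a tied model. The convex program is the convex hull relaxation of the tied problem, and its gap is exactly a factor of 2, up to a logarithmic additive term. A deterministic polynomial-time algorithm finds a tied model with loss at most $\frac32H+O(\log(2+H))$. Under the randomized exponential time hypothesis (ETH), no polynomial-time algorithm achieves $(\frac32-\varepsilon)H+O(1)$ for any $\varepsilon>0$. The lower bound rests on a tight hardness result, under the same hypothesis, for projection games with few vertices.

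## 1. Introduction.

The MTD model describes the next value of a categorical time series by a mixture of pairwise transition tables. Its weights indicate which series, or which lags, help to predict that value. Raftery [19] used a single transition matrix for all lags. With $d$ predictors and $m$ categories, this *tied* model has about $d+m^2$ parameters, against $dm^2$ when the matrices are free. The saving matters for large state spaces, where the model has reappeared as the linear additive Markov process [13].

Both versions have a non-convex likelihood in their natural parameters, and both have long been fitted by local methods [3, 13, 14]. For free matrices, Tank, Li, Fox and Shojaie [21] removed the difficulty by absorbing each weight into its matrix. Their change of variables does not apply to a shared matrix. For the tied model, Sturmfels [20] studied the likelihood geometry and showed that the binary case has one or two local maxima. Kumar et al. [13] proposed alternating maximization. We know of no earlier hardness result or constant-factor guarantee for the general tied likelihood.

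We show that the convexification cannot be extended to the tied model, and we measure the failure exactly. The convex program loses a factor of 2. The best factor available in polynomial time is $3/2$, assuming randomized ETH. Both statements allow an additive term logarithmic in the loss. In terms of perplexity, if the best tied model has perplexity $k$, then $k^{3/2+o(1)}$ can be reached and $k^{3/2-\varepsilon}$ cannot. The upper bounds cover both multivariate series and Raftery's univariate chain. The lower bounds are for the multivariate setting of [21].

The main step in the lower bound concerns projection games with $k$ vertices on the left and at most $k$ on the right. Under randomized ETH, we show that value 1 is hard to distinguish from value $k^{-1/2+\varepsilon}$. The closest earlier result is that of Dinur and Manurangsi [9], who obtain value $k^{-1+o(1)}$ for general binary constraints. Their constraints are not projections, which our reduction needs. For projections, the exponent $1/2$ is optimal.

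Several ingredients come from elsewhere.

- The greedy accounting follows work on minimum entropy set cover [5].
- Fixing one vertex and propagating its information is familiar from algorithms for projection games [6, 16].
- Curves through queried points come from the PCP theorem [1].
- Interpolating and then lifting at a nonsingular point is the method of Arora and Sudan [2].
- Interpolating a differential equation comes from list decoding of derivative and multiplicity codes [10, 12].

Related work, which we do not use, treats hard projection games with few left vertices [15] and Reed–Solomon decoding beyond the Johnson bound [4].

## 2. Categorical Time Series and Tied Transitions.

**2.1. The MTD model.** Let $x_0,\dots,x_T\in\{1,\dots,m\}^d$ be the data, and fix a target series $i$. We call
$$e_{tj}=(x_{it},x_{j(t-1)})$$
the *cell* of observation $t$ under series $j$. It is a (row, column) position in an $m\times m$ matrix. An MTD model consists of a probability vector $\gamma$ and column-stochastic matrices $\mathbf P^1,\dots,\mathbf P^d$. Its fitted probabilities and its loss are
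$$p_t=\sum_{j=1}^d\gamma_j\mathbf P^j_{e_{tj}},\qquad H=-\frac1T\sum_{t=1}^T\log p_t .$$
Let $H_{\rm cvx}$ be the minimum loss. This is the value of the unpenalized convex program of [21] in the variables $\mathbf Z^j=\gamma_j\mathbf P^j$. The intercept used there can be absorbed into $\mathbf Z^1$.

**2.2. The tied model.** A model is *tied* if $\mathbf P^1=\dots=\mathbf P^d=\mathbf P$. Let $H_{\rm tied}$ be the minimum loss over tied models. Raftery's chain is the case in which the $d$ series are shifts of one sequence.

Throughout, $C$ denotes an absolute constant that may change between occurrences. Proofs are in the Supplementary Materials.

## 3. Convexity and the Price of Tying.

A model that puts all its weight on one series is tied, and every MTD model is a mixture of such models. The MTD family is therefore the convex hull of the tied family, viewed as sets of conditional distributions. No convex family containing the tied models gives a better lower bound than $H_{\rm cvx}$.

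**Theorem 1.** *For every data set,*
$$H_{\rm cvx}\le H_{\rm tied}\le 2H_{\rm cvx}+C\log(2+H_{\rm cvx}).$$
*For every integer $k\ge2$ there is a multivariate data set with $H_{\rm cvx}\le\log k$ and $H_{\rm tied}\ge2\log k-\log 6$.*

To see where the factor arises, suppose that $k$ series each explain a different part of the data. Choosing the series costs $\log k$. If their transition tables conflict, sharing one matrix costs another $\log k$.

## 4. Optimization.

Our algorithm assigns each observation $t$ to a series $j_t$, and hence to the cell $e_t=e_{tj_t}$. It does so in batches. At a given stage, define the following.

- $U$ is the set of unassigned observations.
- $N_j(e)=\#\{t\in U:e_{tj}=e\}$.
- $r_j(e)$ is the rank of $e$ within its column in decreasing order of $N_j$, with ties broken by row.
- $\pi(e)$ is the number of assigned observations whose cell lies in the column of $e$. For a set of cells, $\pi(E)=\sum_{e\in E}\pi(e)$.

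For $j\le d$, $w\le m$ and $\xi\ge0$, put
$$E(j,w,\xi)=\{e:\ r_j(e)\le w,\ N_j(e)\ge\max(1,\xi\pi(e))\}.$$
There are at most $dm(m^2+1)$ such sets. For a set $J$ of series, let
$$B(J,E)=\{t\in U:e_{tj}\in E\text{ for some }j\in J\}.$$
For each nonempty $E=E(j,w,\xi)$, order the series greedily, so that each new series increases $|B(J,E)|$ as much as possible. Every nonempty prefix $J$ gives a *candidate* $(J,E)$. With $B=B(J,E)$, its score is
$$\operatorname{score}(J,E)=\frac{T|J|}{|B|}\left(\frac{\pi(E)}{|B|}+w\right).$$

**Algorithm 4.1.** *Greedy fitting of the tied model.*

1. While $U\ne\emptyset$, take a candidate of least score, and assign each $t\in B(J,E)$ to some $j\in J$ with $e_{tj}\in E$.
2. Let $\hat\gamma_j$ be the fraction of observations assigned to series $j$. Let $\hat{\mathbf P}$ be the table of assigned cell counts with its columns normalized. Unused columns are uniform.

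**Theorem 2.** *Algorithm 4.1 runs in time polynomial in $d$, $m$ and $T$. On every data set, its output has loss*
$$\hat H\le\min\Big\{\tfrac32H_{\rm tied}+C\log(2+H_{\rm tied}),\ \ 2H_{\rm cvx}+C\log(2+H_{\rm cvx})\Big\}.$$

Choosing one series and its best cell in each column corresponds to the Frank–Wolfe step of [21, Proposition SM5.1]. Such candidates give the factor 2. The improvement comes from a dichotomy. If few useful series share each cell, their tables can be merged cheaply. If many do, the table of one series can be reused for many others.

## 5. A Computational Lower Bound.

**Assumption 1 (randomized ETH [11]).** There is a constant $c_0>0$ such that no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$.

**Theorem 3.** *Under Assumption 1, for all constants $\varepsilon>0$ and $C_0$, no randomized polynomial-time algorithm returns, on every multivariate data set and with probability at least $2/3$, a tied model of loss at most $(\frac32-\varepsilon)H_{\rm tied}+C_0$.*

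A *projection game* consists of a bipartite graph, a nonempty label set at each vertex, and a map $\psi_{vu}$ for each edge. This map sends labels of the left vertex $v$ to labels of the right vertex $u$. A labeling satisfies the edge if $\psi_{vu}$ sends the label of $v$ to that of $u$. The *value*, $\operatorname{val}$, is the largest fraction of edges satisfied by one labeling. In our games, all left vertices have the same positive degree, and the maps are listed explicitly.

**Lemma 5.1.** *From a projection game with $k\ge 2$ left vertices one can construct, in polynomial time, a data set with*
$$H_{\rm cvx}\le\log k,\qquad H_{\rm tied}\ge\log k-\log(2\operatorname{val}+4/k).$$
*If $\operatorname{val}=1$, then $H_{\rm tied}\le\log k$.*

In this construction, the weights encode the left labels and the shared matrix encodes the right labels.

**Theorem 4.** *Under Assumption 1, for every $\varepsilon\in(0,1/2)$, no bounded-error randomized polynomial-time algorithm distinguishes $\operatorname{val}=1$ from $\operatorname{val}\le k^{-1/2+\varepsilon}$ for projection games with $k$ left vertices and at most $k$ right vertices.*

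The exponent is best possible. For large $k$, Lemma 5.1 and Theorem 2 distinguish value 1 from value at most $k^{-1/2-\varepsilon}$ in polynomial time.

## 6. Discussion.

Sharing a transition matrix reduces the number of parameters but, under Assumption 1, destroys the tractability established in [21]. This is a worst-case statement. The hard data sets have a growing number of categories and far more series than observations, and they are not sampled from a tied model. We have not determined the threshold for a univariate chain with all lags $1,\dots,d$, nor whether Theorem 3 follows from ${\rm P}\ne{\rm NP}$.

---

# Supplementary Materials

## SM1. Proofs of Results in Section 4.

**SM1.1. Useful lemmas.** The first lemma shows that the scores control the final loss.

**Lemma SM1.1.** *Summing over the selected batches, $\hat H\le1+T^{-1}\sum|B|\log\operatorname{score}(J,E)$.*

*Proof.* Let $n(\cdot)$ denote the final count of a series, cell or column, and $n_B(\cdot)$ its count within batch $B$. For $t\in B$, let $a_t$ be the column of $e_t$. Put $\pi_t^+=\pi(e_t)+n_B(a_t)$, with $\pi$ evaluated just before the batch. Since $\hat p_t\ge\hat\gamma_{j_t}\hat{\mathbf P}_{e_t}$,
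$$-\log\hat p_t\le\log\frac{T}{n_B(j_t)}+\log\frac{\pi_t^+}{n_B(e_t)}+\log\frac{n(a_t)}{\pi_t^+}.$$
Within a batch,
$$\sum_{t\in B}\frac T{n_B(j_t)}\le T|J|,\qquad\sum_{t\in B}\frac{\pi_t^+}{n_B(e_t)}\le\pi(E)+w|B|.$$
By Jensen's inequality, the first two terms therefore sum over $B$ to at most $|B|\log\operatorname{score}(J,E)$.

The $l$th observation assigned to column $a$ has $\pi_t^+\ge l$. The third terms for that column thus sum to at most $\log(n(a)^{n(a)}/n(a)!)\le n(a)$. Over all columns they sum to at most $T$. ∎

The next lemma finds a good candidate whenever many of the remaining observations can be fitted well.

**Lemma SM1.2.** *Let $\kappa\ge1$ and $0<\theta\le1$. Suppose that some MTD model has $p_t\ge1/\kappa$ for at least $\theta T$ observations in $U$. Then some candidate has score at most $2(\kappa/\theta)^2$. If the model is tied, some candidate has score at most $\kappa^{3/2}\big(2(1+\log\kappa)/\theta\big)^C$.*

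*Proof.* We have
$$\frac{\theta T}\kappa\le\sum_{t\in U}p_t=\sum_j\gamma_j\sum_eN_j(e)\mathbf P^j_e\le\max_j\sum_{e\in E(j,1,0)}N_j(e).$$
For a maximizing $j$, the first greedy prefix for $E=E(j,1,0)$ covers at least $\theta T/\kappa$ observations, and $\pi(E)\le T$. This proves the first claim.

Now let the model be tied. Write $X\lesssim Y$ for $X\le(2(1+\log\kappa)/\theta)^CY$.

*Step 1: a sparse cover.* Let $\ell$ range over the powers of two in $[1,4\kappa)$, and let $b\lesssim1$ be their number. The set $E_\ell=\{e:\mathbf P_e\ge1/\ell\}$ has at most $\ell$ cells in each column. Moreover,
$$p_t\le\frac1{2\kappa}+\sum_\ell\frac2\ell\sum_{j:\,e_{tj}\in E_\ell}\gamma_j .$$
Hence, for some $\ell$, the inner sum is at least $\ell/(4\kappa b)$ for at least $\theta T/b$ observations in $U$.

Draw $K=\lceil4\kappa b/\ell\rceil$ series independently from $\gamma$. Each of these observations is covered with probability at least $1/2$. So there is a set $J^*$ with
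$$|J^*|\le K,\qquad K\ell\lesssim\kappa,\qquad n:=|B(J^*,E_\ell)|\gtrsim T.$$
Attribute each covered observation to one series in $J^*$ that covers it. Let $n_j(e)\le N_j(e)$ count those attributed to series $j$ and cell $e$. In this proof, write $n(e)=\sum_jn_j(e)$.

*Step 2: regularization.* Discard an observation if its pair $(j,e)$ satisfies any of
$$n(e)<\frac{n\,\pi(e)}{4\ell T},\qquad n_j(e)<\frac{n(e)}{4K},\qquad r_j(e)>\frac{4K\ell T}{n}.$$
Each rule discards at most $n/4$ observations. For the first, use $\pi(E_\ell)\le\ell T$. For the second, use $|J^*|\le K$. For the third, note that $N_j(e)r_j(e)$ is at most the total of $N_j$ over the column of $e$. Thus $\sum_{j,e}n_j(e)r_j(e)\le K\ell T$, and Markov's inequality applies.

Group the remaining observations by the powers of two $\Delta,\Lambda\ge1$ for which
$$\Delta\le\frac{n(e)}{n_j(e)}<2\Delta,\qquad\Lambda\le r_j(e)<2\Lambda .$$
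The number of groups is $\lesssim1$. Some series $j_0$ therefore has $\gtrsim T/K$ observations in one group. Let $E_0\subseteq E_\ell$ be the set of their cells. Then
$$\sum_{e\in E_0}n_{j_0}(e)\gtrsim\frac TK,\qquad\sum_{e\in E_0}n(e)\gtrsim\frac{\Delta T}K.\tag{SM1.1}$$

*Step 3: two candidates.* Put $\xi=n/(8\ell\Delta T)$, $w=\min(2\Lambda,m)$ and $E=E(j_0,w,\xi)$. Every $e\in E_0$ has $N_{j_0}(e)\ge n(e)/(2\Delta)\ge\xi\pi(e)$, so $E_0\subseteq E$. Define
$$M=\sum_{e\in E}N_{j_0}(e),\qquad\beta=MK/T.$$
If $e\in E_0$, every cell ranked above $e$ in its column also lies in $E$. That column therefore contributes at least $\Lambda N_{j_0}(e)$ to $M$. Each column contains at most $\ell$ cells of $E_0$, so (SM1.1) gives $M\gtrsim\Lambda T/(\ell K)$. Consequently,
$$w\lesssim\beta\ell,\qquad\pi(E)\le M/\xi\lesssim M\ell\Delta .$$

The first greedy prefix for $E$ covers at least $M$ observations. Its score is
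$$\lesssim\frac K\beta(\ell\Delta+\beta\ell)=K\ell\Big(\frac\Delta\beta+1\Big).$$
By (SM1.1), $|B(J^*,E)|\gtrsim\Delta T/K$. Greedily choosing $K$ sets covers at least half as many elements as any $K$ sets [17]. The prefix of length $\min(K,d)$ thus covers $\gtrsim\Delta T/K$ observations. Its score is
$$\lesssim\frac{K^2}\Delta\,\beta\ell=K\ell\cdot\frac{K\beta}\Delta .$$
Take the first candidate if $\Delta/\beta\le\sqrt K$, and the second otherwise. Its score is $\lesssim K^{3/2}\ell\lesssim\kappa^{3/2}$. ∎

**SM1.2. Proof of Theorem 2.** Every candidate covers an observation, and a candidate exists while $U\neq\emptyset$. There are at most $T$ rounds, each with polynomially many candidates.

Take an optimal tied model and set $\alpha=3/2$, or an optimal MTD model and set $\alpha=2$. Let $H$ be its loss, and let $h_1\ge\dots\ge h_T\ge0$ be the sorted values of $-\log p_t$. Put $\eta=1/(2+H)$.

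When $\nu$ observations remain, at least $\eta\nu$ of them satisfy $-\log p_t\le g_\nu$, where $g_\nu=h_{\lceil(1-\eta)\nu\rceil}$. By Lemma SM1.2, the logarithm of the selected score is at most
$$\Psi(\nu)=\alpha g_\nu+C\log\frac{2(1+g_\nu)T}{\eta\nu}.$$
This function is nonincreasing in $\nu$. Lemma SM1.1 therefore gives $\hat H\le1+T^{-1}\sum_{\nu=1}^T\Psi(\nu)$. Also,
$$\frac1T\sum_\nu g_\nu\le\frac1T\int_0^Th_{\lceil(1-\eta)x\rceil}\,dx\le\frac H{1-\eta}\le H+1.$$
Jensen's inequality and $\sum_\nu\log(T/\nu)\le T$ now give $\hat H\le\alpha H+C\log(2+H)$. ∎

## SM2. Proofs of Lemma 5.1 and Theorems 1 and 3.

*Proof of Lemma 5.1.* Embed every right label set in $\mathbb Z_W$, where $W$ is the larger of $k^2$ and the largest right alphabet size. The categories are the pairs $(u,g)$, with $u$ a right vertex and $g\in\mathbb Z_W$. Besides the target, there is one series $(v,a)$ for each left vertex $v$ and each label $a$ of $v$.

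Let $g_1,\dots,g_{W^2}$ follow an Euler circuit of the complete directed graph with loops on $\mathbb Z_W$. Each symbol occurs $W$ times, and no consecutive pair repeats. For each edge $(v,u)$ of the game, create a block of $W^2$ observations whose $l$th target value is $(u,g_l)$. One time step earlier:

- series $(v,a)$ shows $(u,g_l-\psi_{vu}(a))$;
- every series $(v',a')$ with $v'\ne v$ shows $(u,0)$.

Concatenate the blocks. The initial target value and the final values of the other series are arbitrary.

Choose a label $a_v$ for each $v$, and give series $(v,a_v)$ weight $1/k$. Let its matrix send $(u,g)$ to $(u,g+\psi_{vu}(a_v))$ for every neighbor $u$ of $v$. Then $p_t\ge1/k$ for all $t$, so $H_{\rm cvx}\le\log k$. If the labels come from a labeling that satisfies every edge, a single matrix serves all these series. In that case $H_{\rm tied}\le\log k$.

For the lower bound, take any tied model. Define
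$$\mu_u(b)=\frac1W\sum_g\mathbf P_{(u,g+b),(u,g)},\qquad s_v=\max_a\ \operatorname*{avg}_{u\sim v}\mu_u(\psi_{vu}(a)),\qquad\Gamma_v=\sum_a\gamma_{(v,a)}.$$
Each $\mu_u$ has total mass at most one. Draw the right labels from these measures, filling in any missing or invalid label arbitrarily, and use the maximizing left labels. This shows that $k^{-1}\sum_vs_v\le\operatorname{val}$.

In the block of $(v,u)$, the average of $\mathbf P_{e_{tj}}$ is:

- $\mu_u(\psi_{vu}(a))$ for $j=(v,a)$;
- at most $1/W$ for a series belonging to another left vertex;
- at most $(W+1)/W^2$ for the target's own past, because consecutive pairs do not repeat.

The average of $p_t$ over the blocks of $v$ is therefore at most
$$\Gamma_vs_v+2/k^2\le(\Gamma_v+1/k)(s_v+2/k).$$
All left vertices have equally many observations. Applying Jensen's inequality within each $v$ and then across $v$ gives
$$H\ge-\log(2/k)-\log(\operatorname{val}+2/k).\qquad∎$$

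*Proof of Theorem 1.* The first inequality is immediate, and the second follows from Theorem 2. For the example, take $k$ left vertices with one label each, joined to a single right vertex and projecting to $k$ distinct labels. This game has value $1/k$. Apply Lemma 5.1. ∎

*Proof of Theorem 3.* We may assume $\varepsilon<1$. Apply Lemma 5.1 to the games of Theorem 4 with parameter $\varepsilon/2$. If the value is one, the supposed algorithm returns loss at most $(\frac32-\varepsilon)\log k+C_0$. In the other case, every tied model has loss at least $(\frac32-\frac\varepsilon2)\log k-\log6$. Evaluating the returned loss distinguishes the cases for large $k$. Games with bounded $k$ can be solved by enumerating the left labelings. This contradicts Theorem 4. ∎

## SM3. Proof of Theorem 4.

Notation in this section is local to it.

**SM3.1. The game.** We use the quasi-linear PCP theorem [8], with the reduction to bounded occurrences [18]; see also [9, Theorem 6]. There are constants $\delta>0$ and $\Delta_0$, and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas $\Phi$ with $N(\log N)^{O(1)}$ clauses, such that:

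- every variable of $\Phi$ occurs in between 1 and $\Delta_0$ clauses;
- if the input is satisfiable, so is $\Phi$;
- otherwise, every assignment violates at least a $\delta$ fraction of the clauses of $\Phi$.

By the sparsification lemma [11], Assumption 1 also holds with $N$ counting clauses. If $\Phi$ has $n$ variables, the two cases therefore cannot be distinguished in randomized time $\exp(O(\sqrt n\log^2n))$.

Fix an integer $A\ge4$ with $2/A\le\varepsilon$. Choose a prime $p\in[n^A,2n^A]$, work over $\mathbb F=\mathbb F_p$, and set
$$s=2A,\quad S=2s+2,\quad h=\lceil\sqrt n\rceil,\quad K=\lceil(4/\delta)\log p\rceil,\quad c=3K+1,\quad\rho=2hc,\quad r=n^3 .$$
We take $n$ large throughout. In particular,
$$\rho(c+1)\le n,\qquad1+4n(n+2)\le r/(4\rho).\tag{SM3.1}$$

Place variable $b\in\{0,\dots,n-1\}$ at $o_b=(b,\lfloor b/h\rfloor)\in\mathbb F^2$. The linear map $(x,y)\mapsto(x-hy,y)$ sends these locations into an $h\times h$ grid. Every assignment is therefore given by $b\mapsto f(o_b)$ for some polynomial $f(x,y)$ of degree at most $2h$.

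For a $K$-tuple $\tau$ of clauses, with repetition allowed, let $V_\tau$ be its set of variables. Put $Z_\tau(x)=\prod_{b\in V_\tau}(x-b)$. Let $\varphi_\tau$ be the polynomial of degree less than $|V_\tau|$ whose graph contains $o_b$ for every $b\in V_\tau$. A *curve* is a triple $(\tau,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F$. Its equation is
$$y=\varphi(x)=\varphi_\tau(x)+(\alpha+\beta x)Z_\tau(x),\qquad\deg\varphi\le c .$$

The right vertices, called *points*, are the pairs $(x,y)\in\mathbb F^2$ with $x\notin\{0,\dots,n-1\}$. A curve is adjacent to its $p-n$ points. Two distinct curves with the same $\tau$ through a point $(x_0,y_0)$ differ by $\lambda(x-x_0)Z_\tau(x)$ with $\lambda\ne0$. They therefore have different slopes there.

A label of a point is a vector $(z_{ij})_{i+j\le S}\in\mathbb F^J$, where $J=\binom{S+2}2$. A label of a curve is a vector $z(x)$ of polynomials of the form
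$$z_{ij}(x)=(\partial_x^i\partial_y^jf)(x,\varphi(x)),\qquad i+j\le S .$$
Here $f$ must have degree at most $2h$, and its values $f(o_b)=z_{00}(b)$ for $b\in V_\tau$ must be Boolean and satisfy every clause of $\tau$. The projection to the point $(x_0,\varphi(x_0))$ is evaluation at $x_0$.

Each entry of a curve label has degree at most $\rho$. The labels can thus be listed in time $\exp(O(\sqrt n\log^2n))$: enumerate the image of the linear map $f\mapsto z$, and check the clauses.

The left vertices are $k=p^2$ independent uniformly random curves. If one of them has no label, then $\Phi$ is unsatisfiable and we stop. If $\Phi$ is satisfiable, a polynomial interpolating a satisfying assignment gives value one. From now on, suppose that every assignment violates at least a $\delta$ fraction of the clauses.

**SM3.2. The main lemma.** Let $Q$ assign labels to a set $\mathcal P$ of points. Call a curve *rich* for $Q$ if one of its labels agrees with $Q$ at $r$ or more points.

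**Lemma SM3.1.** *For every $Q$, the fraction of all curves that are rich is at most $2|\mathcal P|/p^2$.*

*Proof.* Regard the $z_{ij}$ as indeterminates, and call $i+j$ the *order* of $z_{ij}$. Define derivations by $\partial_xz_{ij}=z_{i+1,j}$ and $\partial_yz_{ij}=z_{i,j+1}$. They do not increase the degree of a polynomial. If $G$ involves only variables of order less than $S$, every label of a curve $\varphi$ satisfies
$$\frac d{dx}G(z(x))=(\partial_xG)(z(x))+\varphi'(x)(\partial_yG)(z(x)).\tag{SM3.2}$$

*Step 1: two differential equations.* Since $\binom{n+s+1}{s+1}>p^2$, there is a nonzero polynomial $R_0(z_{00},z_{10},\dots,z_{s0})$ of degree at most $n$ that vanishes at $Q(u)$ for all $u\in\mathcal P$. Obtain $R_{l+1}$ by differentiating $R_l$ with respect to its variable of highest order. Because $n<p$, this sequence ends at a nonzero constant. Construct $\bar R_0,\bar R_1,\dots$ in the same way from $z_{00},z_{01},\dots,z_{0s}$.

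The *type* of a point $u$ is the pair of least indices $(l,\bar l)$ with $R_l(Q(u))\ne0$ and $\bar R_{\bar l}(Q(u))\ne0$. Both indices are positive. Define the type of a curve label in the same way, requiring $R_l(z(x))$ and $\bar R_{\bar l}(z(x))$ to be nonzero polynomials. These two polynomials have degree at most $n\rho$. So a label has the same type as all but at most $2n\rho\le r/2$ of the points where it agrees with $Q$.

Fix a witnessing label for each rich curve. For each $\tau$, form a bipartite graph joining its rich curves to their agreeing points of the same type. Repeatedly delete vertices of degree at most $r/4$. Call each remaining connected component a *core* of $\tau$.

If $\tau$ has $N_\tau>|\mathcal P|$ rich curves, the graph starts with at least $N_\tau r/2$ edges. The deletions remove at most $(N_\tau+|\mathcal P|)r/4<N_\tau r/2$ of them. Hence
$$\text{every }\tau\text{ with more than }|\mathcal P|\text{ rich curves has a core.}\tag{SM3.3}$$

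*Step 2: propagation in a core.* Fix a core. Say that an expression *vanishes* if it is zero at $Q(u)$ for every point $u$ of the core. We use the following fact repeatedly.

> (★) Let $G$ be a polynomial of degree at most $r/(4\rho)$ in variables of order less than $S$. If $G$ vanishes, then $G(z(x))\equiv0$ for every curve of the core, and both $\partial_xG$ and $\partial_yG$ vanish.

Indeed, $G(z(x))$ has degree at most $r/4$ and more than $r/4$ roots. At any point of the core, apply (SM3.2) to two adjacent curves. Their slopes differ, so both derivatives are zero there.

All vertices of the core have the same type $(l,\bar l)$. Thus $F=R_{l-1}$ and $\bar F=\bar R_{\bar l-1}$ vanish, while $\sigma=R_l\bar R_{\bar l}$ is nonzero at every point of the core.

Let $z_{a0}$ be the variable of highest order in $F$, so $a\le s$. If $i+j=2s+1$ and $i>s$, then
$$\partial_x^{i-a}\partial_y^jF=R_l\,z_{ij}+(\text{a polynomial in variables of order at most }2s).$$
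This vanishes by repeated use of (★). If instead $j>s$, use $\bar F$ in the same way. After multiplying by the other factor of $\sigma$, we obtain polynomials $T_{ij}$ of degree at most $2n$, in variables of order at most $2s$, such that
$$\sigma z_{ij}-T_{ij}\ \text{ vanishes whenever }i+j=2s+1.\tag{SM3.4}$$
The polynomials $\sigma$ and $T_{ij}$ depend on the core only through its type.

*Step 3: commuting derivatives.* Let $\mathcal A=\mathbb F[z_{ij}:i+j\le2s][1/\sigma]$. Define derivations $D_x,D_y$ of $\mathcal A$ by applying $\partial_x,\partial_y$ and then replacing each variable $z_{ij}$ of order $2s+1$ by $T_{ij}/\sigma$. For $G\in\mathcal A$, both $D_xG-\partial_xG$ and $D_yG-\partial_yG$ vanish. By (★), the relations (SM3.4) hold identically along each curve of the core. So (SM3.2) holds along these curves for all $G\in\mathcal A$, with $D$ in place of $\partial$.

Let $i+j\le2s$. The difference $D_yz_{ij}-z_{i,j+1}$ is either zero or, up to sign, an expression from (SM3.4) divided by $\sigma$. Since $2s+1<S$, its $\partial_x$-derivative vanishes by (★). At the points of the core, therefore,
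$$D_xD_yz_{ij}=\partial_xD_yz_{ij}=z_{i+1,j+1}.$$
The same holds in the other order, so $\chi_{ij}=[D_x,D_y]z_{ij}$ vanishes.

Applying $D_x$ or $D_y$ to a fraction $N/\sigma^q$ gives a fraction $N'/\sigma^{q+2}$ with $\deg N'\le\deg N+4n$. In particular, $\chi_{ij}$ has a numerator of degree at most $1+8n$. For a word $w$ in the letters $x,y$, let $D_w$ be the corresponding composition of derivations. Apply (★) successively to the numerators, as (SM3.1) permits. It follows that $D_w\chi_{ij}$ vanishes whenever $|w|\le n$.

The commutator is a derivation, so
$$[D_x,D_y]G=\sum_{i+j\le2s}\chi_{ij}\frac{\partial G}{\partial z_{ij}}.$$
By the Leibniz rule, $D_w[D_x,D_y]G$ vanishes for every $G\in\mathcal A$ and $|w|\le n$. We may therefore interchange adjacent letters: at each point of the core, for $|w|\le n$, the value of $D_wz_{00}$ depends only on how often each letter occurs in $w$.

For a point $u=(x_0,y_0)$ of the core, define
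$$f_u(x,y)=\sum_{i+j\le n}\frac{(D_x^iD_y^jz_{00})(Q(u))}{i!\,j!}(x-x_0)^i(y-y_0)^j .$$
This polynomial is determined by $Q$ and $u$. It does not depend on $\tau$ or on the core.

Let $\varphi$ be a curve adjacent to $u$ in the core, with label $z$. Iterating (SM3.2) expresses each derivative of $z_{00}(x)$ at $x_0$, up to order $n$, as a linear combination of the values $(D_wz_{00})(Q(u))$. The coefficients depend only on $\varphi$ and $x_0$. The chain rule expresses the same derivative of $f_u(x,\varphi(x))$ as the same combination of the values $\partial_wf_u(u)$. These values coincide, by the symmetry just proved. Since $n<p$,
$$z_{00}(x)\equiv f_u(x,\varphi(x))\pmod{(x-x_0)^{n+1}}.\tag{SM3.5}$$

*Step 4: one assignment for each point.* Say that $u$ *captures* $\tau$ if it lies in a core of $\tau$. Fix a point $u=(x_0,y_0)$ that captures some tuple. Choose one such tuple $\tau_0$, and one curve $\varphi_0$ adjacent to $u$ in the corresponding core. Write $Z=Z_{\tau_0}$ and $X=x-x_0$, and expand
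$$f_u\big(x,\varphi_0(x)+YZ(x)\big)=\sum_qg_q(X,Y),$$
where $g_q$ is homogeneous of degree $q$.

The curves adjacent to $u$ in this core correspond to $Y=\lambda X$, for more than $r/4\ge n$ values of $\lambda$. Their labels have degree at most $\rho$. By (SM3.5), $g_q(1,\lambda)=0$ for each such $\lambda$ and each $\rho<q\le n$. Hence $g_q=0$ for $\rho<q\le n$. Define the polynomial
$$N_u(x,y)=Z(x)^\rho\sum_{q\le\rho}g_q\Big(X,\frac{y-\varphi_0(x)}{Z(x)}\Big).$$

Now let $\tau$ be *any* tuple captured by $u$. Let $\varphi$, with label $z$, be adjacent to $u$ in a core of $\tau$. The quotient $(\varphi-\varphi_0)/Z$ is a power series in $X$ without constant term. Therefore (SM3.5) gives
$$Z(x)^\rho z_{00}(x)\equiv N_u(x,\varphi(x))\pmod{X^{n+1}}.$$
Both sides have degree at most $\rho(c+1)\le n$, so they are equal. Evaluating at $x=b$ gives
$$z_{00}(b)=N_u(o_b)/Z(b)^\rho\qquad\text{for all }b\in V_\tau\setminus V_{\tau_0}.$$
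The right side does not depend on $\tau$. Define an assignment $a_u$ by this expression wherever it is defined and Boolean, and by zero elsewhere. Then every clause of a tuple captured by $u$ is either satisfied by $a_u$ or contains a variable of $V_{\tau_0}$.

*Step 5: counting.* At most $3K\Delta_0$ clauses contain a variable of $V_{\tau_0}$, out of at least $n/3$ clauses in all. So the clauses just described form at most a $1-\delta/2$ fraction of $\Phi$. Each point thus captures at most a fraction $(1-\delta/2)^K\le p^{-2}$ of all tuples.

By (SM3.3), at most a fraction $|\mathcal P|/p^2$ of the tuples have more than $|\mathcal P|$ rich curves. Every other tuple has at most $|\mathcal P|$ rich curves among its $p^2$ curves. Adding the two contributions proves the lemma. ∎

**SM3.3. Completing the proof.** Put $L=(J+3)\log p+4$. For a fixed labeling of $w\ge1$ points, Lemma SM3.1 shows that the number of rich curves among the $k=p^2$ sampled curves is binomial with mean at most $2w$. By the exponential Markov inequality [7], it exceeds $Lw$ with probability at most
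$$e^{2(e-1)w-Lw}\le p^{-(J+3)w}.$$
There are at most $p^{(J+2)w}$ such labelings. With probability at least $1-1/(p-1)$, therefore, every labeling of any number $w$ of points makes at most $Lw$ sampled curves rich.

On this event, take any labeling of the whole game. Let $\nu_a$ be the number of left vertices with at least $a$ satisfied edges. For $a>2r$, keep each labeled point independently with probability $2r/a$. Each of those $\nu_a$ curves retains a binomial number of agreements with mean at least $2r$. By Chebyshev's inequality, it is rich for the retained labels with probability at least $1/2$. Taking expectations gives
$$\nu_a/2\le L\,p^2\cdot2r/a .$$
The number of satisfied edges is consequently
$$\sum_{a=1}^p\nu_a\le2rk+\sum_{2r<a\le p}\frac{4Lrp^2}a=O(rp^2\log^2p).$$
There are $p^2(p-n)$ edges, and $r\le p^{3/A}$. For large $n$,
$$\operatorname{val}=O\big(p^{-1+3/A}\log^2p\big)\le k^{-1/2+2/A}\le k^{-1/2+\varepsilon}.$$

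The game is built in time $\exp(O(\sqrt n\log^2n))$. A polynomial-time distinguisher for it would decide the two cases of Section SM3.1 in randomized time of the same form, contradicting Assumption 1. ∎
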